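# A Minimax Theory for the Conditional Min-Entropy of a Continuous Secret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the conditional min-entropy of a continuous secret can be estimated from $n$ samples. This amounts to estimating $\int\max_y p(x,y)\,dx$, a functional that also gives the optimal value of a contextual bandit with continuous actions. Let the secret have dimension $q$, let $p$ have smoothness $s$ in the secret, and let the observation have effective dimension $d$. Under smoothness alone, the minimax rate is $(\log n/n)^{s/(2s+d+q)}$. If the conditional modes are nondegenerate and $s>2$, the exponent improves to

$$\min\Big\{\frac{s}{2s+q},\ \frac{4(s-1)}{4s+d+2q},\ \frac{s(s-1)}{2s+d+q}\Big\}.$$

Our bounds match up to constants in the first two regimes and up to a power of $\log n$ in the third. The first exponent does not depend on the dimension of the observation. For large $d$, the optimal estimator is polynomially more accurate than the value of any attack learned from the same data.

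## 1 Introduction

We are concerned with measuring, from samples alone, how well one random variable can be guessed from another. Let $Y$ be a secret with values in a cube $\mathcal Y\subset\mathbb R^q$, and let $X$ be an observation with values in a cube $\mathcal X\subset\mathbb R^{d_0}$. Their joint density $p$ is unknown. Given $n$ independent copies of $(X,Y)$, the task is to estimate

$$V(p)=\int_{\mathcal X}\max_{y\in\mathcal Y}p(x,y)\,dx,\qquad\text{or}\qquad H_\infty(Y|X)=-\log V(p).$$

### 1.1 Conditional Min-Entropy

An *attack* is a measurable map $g:\mathcal X\to\mathcal Y$, and its value is

$$\operatorname{Val}(g)=\int p(x,g(x))\,dx .$$

This is the density of the residual $Y-g(X)$ at zero (Fan et al., 2016; Feng et al., 2020), so it measures the chance of an almost exact guess. The conditional mode is the best attack. Its value $V(p)$ is the *Bayes vulnerability*, and $H_\infty(Y|X)$ is the *conditional min-entropy*.

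The discrete versions of these quantities are standard measures of information leakage (Smith, 2009) and of extractable randomness (Dodis et al., 2008). Many secrets, such as locations and biometric measurements, are continuous.

### 1.2 Historical Notes on Min-Entropy and Functional Estimation

Work on estimating min-entropy has concentrated on finite alphabets. Issa et al. (2020) bound the sample complexity of the related maximal leakage. Adibi and Krysta (2026) and Wang (2026) give sharp bounds for unconditional min-entropy. The black-box estimators of Cherubin et al. (2019) and Romanelli et al. (2020) allow large observation spaces but assume finitely many guesses. They learn an attack and evaluate it on held-out data.

Without an observation, $V(p)$ is the maximum of a smooth function. For a strongly convex regression function, Akhavan et al. (2024) show that locating the extremum and then evaluating the function there attains the optimal rate $n^{-s/(2s+q)}$. With an observation, the value of a *fixed* attack can still be estimated by smoothing in $y$ only, as in Feng et al. (2020). Chen and Gao (2025) study integrals over more general submanifolds. The additional difficulty here is that $V(p)$ integrates $p$ over an unknown surface, which is hard to locate when $X$ has many dimensions.

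Several of our tools come from the theory of integral functionals.

- Expanding around a pilot estimate and estimating the polynomial terms goes back to Bickel and Ritov (1988) and Birgé and Massart (1995). See also Nemirovski (2000).
- Retaining only selected combinations of resolutions is an idea of Kerkyacharian and Picard (1996) and Robins et al. (2017).
- Lower bounds by moment matching are due to Lepski et al. (1999) and Cai and Low (2011).

Those results do not cover $V$. Its expansion involves derivatives of $p$ along a surface, and their order grows with the order of the expansion.

### 1.3 Objectives and Contributions

To our knowledge, the following questions have been open for continuous secrets.

- What is the minimax rate for $H_\infty(Y|X)$, and when does it escape the dimension of $X$?
- Can vulnerability be estimated more accurately than it can be exploited?

Let $p$ have smoothness $\beta$ in $x$ and $s$ in $y$. Put

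$$d=d_0s/\beta,\qquad D=2s+d+q,$$

and, for $s>2$,

$$\rho=\min\Big\{\frac{s}{2s+q},\ \frac{4(s-1)}{2D-d},\ \frac{s(s-1)}{D}\Big\}.\tag{1.1}$$

Our answers are as follows.

- Under smoothness alone, the minimax rate is $(\log n/n)^{s/D}$, including the logarithm (Theorems 2 and 11).
- With nondegenerate modes and $s>2$, we construct an estimator with error $O(n^{-\rho})$ (Theorem 9).
- This is optimal up to a constant when one of the first two terms attains the minimum in (1.1), and up to $(\log n)^s$ otherwise. For $s\le2$, nondegeneracy does not improve the exponent $s/D$ (Theorem 13).
- For $s>2$, every learned attack falls short of $V(p)$ by order $n^{-2(s-1)/D}$ in the worst case (Theorem 14). This is polynomially larger than $n^{-\rho}$ when $d>(s-2)(2s+q)/s$.

### 1.4 Structure of This Paper

Section 2 sets up the model and treats the plug-in estimator. Section 3 constructs and analyzes the new estimator, and Section 4 proves the lower bounds. Section 5 transfers the results to policy values and compares the regimes. Section 6 concludes.

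| Notation | Meaning |
|---|---|
| $\ell$ | $\lceil s\rceil-1$ |
| $\partial^\alpha$ | partial derivative in $y$ with multi-index $\alpha$ |
| $\Vert\xi\Vert_\tau$ | $(\mathbb E\lvert\xi\rvert^\tau)^{1/\tau}$ |
| $[k]$ | $\{1,\dots,k\}$ |
| $\lesssim,\ \asymp$ | bounds up to constants depending on $d_0,q,\beta,s,L,\kappa$ and any moment order $\tau$ |

Throughout, $n$ exceeds a constant of the same kind.

## 2 A Statistical Framework for Conditional Min-Entropy

### 2.1 Formulating the Estimation Problem

Take $\mathcal X=[-\frac12,\frac12]^{d_0}$ and $\mathcal Y=[-\frac12,\frac12]^q$, with $d_0,q\ge1$. For $t>0$, the Hölder ball $\Sigma(t,L)$ consists of functions whose derivatives of order at most $\lceil t\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil t\rceil-1$ are Hölder with exponent $t-\lceil t\rceil+1$ and constant $L$.

**Definition (Function Classes).** The class $\mathcal F$ consists of all $f$ such that $f(\cdot,y)\in\Sigma(\beta,L)$ for every $y$ and $f(x,\cdot)\in\Sigma(s,L)$ for every $x$. The subclass $\mathcal F_\kappa$ has *nondegenerate modes*: for every $x$ there is $m(x)\in[-\frac14,\frac14]^q$ with

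$$f(x,y)\le f(x,m(x))-\kappa|y-m(x)|^2\qquad\text{for all }y\in\mathcal Y.\tag{2.1}$$

We prove the upper bounds in a sampling model that also covers the applications in Section 5.

**Assumption 1.** We observe $n$ independent copies of $(Z,W)$. The variable $Z\in\mathcal X\times\mathcal Y$ has a density bounded by $L$, the weight satisfies $|W|\le L$, and $\mathbb E[W\psi(Z)]=\int\psi f$ for every bounded measurable $\psi$.

Sampling from a density is the case $W=1$, $f=p$. For this case, define

$$\mathcal R_n(\mathcal C)=\inf_{\hat V}\ \sup_{\text{densities }p\in\mathcal C}\|\hat V-V(p)\|_2 .$$

Since $1\le V(p)\le L$, estimators may be clipped to $[1,L]$. Hence the minimax risks for $V$ and $H_\infty$ agree up to constants.

### 2.2 Estimating Values and Derivatives via Kernel Smoothing

Fix a smooth function $K$ supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\max(s,\beta)\rceil$. For small $b>0$, give each $x$-coordinate the width $\sigma_i=b^{s/\beta}$ and each $y$-coordinate the width $\sigma_i=b$. Set

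$$K_b(z,z')=\prod_i\frac1{\sigma_i}K\Big(\frac{\epsilon_i(z)(z_i'-z_i)}{\sigma_i}\Big),\qquad \hat f_b(z)=\frac1n\sum_{l=1}^nW_lK_b(z,Z_l),\qquad f_b=\mathbb E\hat f_b .$$

Here $\epsilon_i(z)=1$ if $z_i\le\frac38$ and $\epsilon_i(z)=-1$ otherwise, which keeps the support inside the cube. On $\mathcal Y'=(-\frac38,\frac38)^q$, the smoothing in $y$ is a convolution.

**Lemma 1.** *Let $f\in\mathcal F$, $x\in\mathcal X$ and $y\in\mathcal Y'$. For $|\alpha|\le\ell$,*

$$|\partial^\alpha(f_b-f)(x,y)|\lesssim b^{s-|\alpha|}.\tag{2.2}$$

*For $|\alpha|\le\ell+1$, $\tau\ge2$ and $nb^{d+q}\ge1$,*

$$\|\partial^\alpha(\hat f_b-f_b)(x,y)\|_\tau\lesssim b^{-|\alpha|}(nb^{d+q})^{-1/2}.\tag{2.3}$$

*For $\alpha=0$, both bounds hold for all $y\in\mathcal Y$.*

**Proof.** Write $f_b=K^yK^xf$, where $K^x$ and $K^y$ smooth in the two variables. Then

$$\partial^\alpha(f_b-f)=\partial^\alpha K^y(K^xf-f)+(K^y\partial^\alpha f-\partial^\alpha f).$$

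Taylor's theorem and the vanishing moments give $|K^xf-f|\lesssim b^s$. The operator $\partial^\alpha K^y$ has norm $O(b^{-|\alpha|})$ on bounded functions. The second term is $O(b^{s-|\alpha|})$, again by Taylor's theorem. This proves (2.2).

The function $\partial^\alpha K_b(z,\cdot)$ is $O(b^{-d-q-|\alpha|})$, and its support has volume at most $b^{d+q}$. Rosenthal's inequality gives (2.3). ∎

**Theorem 2.** *With $b=(\log n/n)^{1/D}$, we have $\|V(\hat f_b)-V(f)\|_2\lesssim(\log n/n)^{s/D}$ for all $f\in\mathcal F$.*

**Proof.** The error is at most $\int\sup_y|\hat f_b-f|(x,y)\,dx$. Fix $x$. On each of the $2^q$ boxes where the signs $\epsilon_i$ are constant, $(\hat f_b-f_b)(x,\cdot)$ has a Lipschitz constant polynomial in $n$. Bernstein's inequality on a grid of polynomial size therefore gives

$$\Big\|\sup_y|\hat f_b-f_b|(x,y)\Big\|_2\lesssim\Big(\frac{\log n}{nb^{d+q}}\Big)^{1/2}=b^s .$$

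Add the bias (2.2) and integrate over $x$. ∎

## 3 An Estimation Theory under Nondegenerate Modes

In this section $s>2$ and $f\in\mathcal F_\kappa$.

### 3.1 Estimating the Maximum: Three Building Blocks

The construction rests on three steps.

1. Expand $V(f)$ around a pilot estimate, and identify the products of derivatives that can occur.
2. Split each product by resolution, and estimate a piece only if the bound on its noise is smaller than the bound on its size.
3. Show that all products of three or more factors are estimated with negligible error.

Put $k_0=\lceil s(s-1)/(s-\ell)\rceil$. Changing $n$ by a constant factor, we may assume that there are $k_0+1$ independent batches of size $n$, numbered $0,\dots,k_0$. Write $\hat f_b^{(i)}$ for the kernel estimator from batch $i$. Define

$$h=n^{-1/D},\qquad\tilde f=\hat f_h^{(0)},$$

and let $\tilde m(x)$ be the lexicographically first maximizer of $\tilde f(x,\cdot)$ on $[-\frac13,\frac13]^q$.

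### 3.2 Towards an Expansion of the Maximum

A *jet* is a vector $a=(a_\alpha)_{|\alpha|\le\ell}$, with associated polynomial $T_a(u)=\sum_\alpha a_\alpha u^\alpha/\alpha!$. Let $\mathcal A$ be the compact set of jets satisfying

$$\max_\alpha|a_\alpha|\le2L,\qquad\nabla T_a(0)=0,\qquad\nabla^2T_a(0)\preceq-\kappa I .$$

Choose $r_0>0$ small, and then a small neighbourhood of $\mathcal A$. For $a$ in this neighbourhood, $\nabla^2T_a\preceq-\frac\kappa2I$ on the ball $|u|\le r_0$, and $T_a$ has an interior maximizer $u(a)$ on that ball, with $|u(a)|\le2|\nabla T_a(0)|/\kappa$. By the implicit function theorem,

$$\mathcal M(a)=T_a(u(a))$$

is smooth. After shrinking the neighbourhood, its derivatives up to order $k_0+1$ are bounded.

Let $\mathcal I_1=\{(0)\}$. For $k\ge2$, let

$$\mathcal I_k=\Big\{\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k):\ 1\le|\alpha_i|\le\ell,\ \ \sum_i|\alpha_i|\le2k-2\Big\}.$$

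**Lemma 3.** *If $a\in\mathcal A$ and $\boldsymbol\alpha\notin\mathcal I_k$, then $\partial_{a_{\alpha_1}}\cdots\partial_{a_{\alpha_k}}\mathcal M(a)=0$. Moreover, $\partial_{a_0}\mathcal M=1$.*

**Proof.** The function $\mathcal M(a)-a_0$ does not depend on $a_0$. This settles all derivatives involving $a_0$, so assume that every $\alpha_i\ne0$.

For $0<\lambda\le1$, define $a^\lambda_0=a_0$ and $a^\lambda_\alpha=\lambda^{|\alpha|-2}a_\alpha$ for $\alpha\neq0$. This map sends $\mathcal A$ into itself, because jets in $\mathcal A$ have zero gradient. Also,

$$T_{a^\lambda}(u)-a_0=\lambda^{-2}\big(T_a(\lambda u)-a_0\big).$$

Hence $\mathcal M(a)-a_0=\lambda^2(\mathcal M(a^\lambda)-a_0)$ on a neighbourhood of $\mathcal A$ that may depend on $\lambda$. Differentiating at $a\in\mathcal A$ gives

$$|\partial_{a_{\alpha_1}}\cdots\partial_{a_{\alpha_k}}\mathcal M(a)|\lesssim\lambda^{2+\sum_i(|\alpha_i|-2)},$$

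uniformly in $\lambda$. If $\sum_i|\alpha_i|>2k-2$, let $\lambda\to0$. ∎

Let $a(x)$ and $\tilde a(x)$ be the jets of $y$-derivatives of $f$ and $\tilde f$ at $(x,\tilde m(x))$. Put

$$\delta_\alpha(x)=a_\alpha(x)-\tilde a_\alpha(x),\qquad\zeta(x)=1+\max_{|\alpha|\le\ell}h^{|\alpha|-s}|\delta_\alpha(x)|,\qquad\eta=\frac{s-\ell}2 .$$

**Lemma 4.** *For every $\tau$, we have $\sup_x\|\zeta(x)\|_\tau\lesssim1$. For each $x$ there is an event $\mathcal E_x$, with $\mathbb P(\mathcal E_x^c)\lesssim h^\tau$ for every $\tau$, on which*

$$|\tilde m(x)-m(x)|\le h,\qquad\tilde a(x)\in\mathcal A,\qquad\max_\alpha|\delta_\alpha(x)|\le h^\eta .$$

**Proof.** For a ball $B\subset\mathcal Y'$ of radius $h$, set

$$\zeta_B=1+\max_{|\alpha|\le\ell}\ \sup_{y\in B}h^{|\alpha|-s}|\partial^\alpha(\tilde f-f)(x,y)|.$$

For $\tau>q$, the Sobolev inequality gives

$$\sup_B|\varphi|^\tau\lesssim h^{-q}\int_B\big(|\varphi|^\tau+h^\tau|\nabla\varphi|^\tau\big).$$

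Apply it to $\varphi=\partial^\alpha(\tilde f-f_h)(x,\cdot)$. Since $(nh^{d+q})^{-1/2}=h^s$, Lemma 1 yields $\|\zeta_B\|_\tau\lesssim1$.

Cover $[-\frac13,\frac13]^q$ by $O(h^{-q})$ such balls, and let $\zeta_*$ be the largest of their $\zeta_B$. Then $\mathbb E\zeta_*^\tau\lesssim h^{-q}$ for every $\tau$. By Markov's inequality, $\mathcal E_x=\{\zeta_*\le h^{-\eta}\}$ has the stated probability.

On this event, $|\delta_\alpha|\le h^{s-\ell-\eta}=h^\eta$. By (2.1),

$$\kappa|\tilde m(x)-m(x)|^2\le2h^{s-\eta}=o(h^2).$$

Thus $\tilde m(x)$ is interior, and the gradient of $\tilde f(x,\cdot)$ vanishes there. Condition (2.1) also gives $\nabla_y^2f(x,m(x))\preceq-2\kappa I$. The Hessians of functions in $\mathcal F$ are equicontinuous in $y$, so $\tilde a(x)\in\mathcal A$.

Finally, $\zeta(x)\le\zeta_{B(m(x),h)}$ on $\mathcal E_x$, and $\zeta(x)\le\zeta_*$ always. Cauchy–Schwarz gives $\mathbb E[\zeta_*^\tau\mathbf 1_{\mathcal E_x^c}]\lesssim1$, which proves the moment bound. ∎

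Set $c_{(0)}(x)=1$. For $k\ge2$ and $\boldsymbol\alpha\in\mathcal I_k$, set

$$c_{\boldsymbol\alpha}(x)=\frac1{k!}\,\partial_{a_{\alpha_1}}\cdots\partial_{a_{\alpha_k}}\mathcal M(\tilde a(x))$$

if $\tilde a(x)\in\mathcal A$, and $c_{\boldsymbol\alpha}(x)=0$ otherwise. These coefficients are bounded and are computed from batch $0$. Define

$$U_{\boldsymbol\alpha}=\int c_{\boldsymbol\alpha}(x)\prod_{i=1}^k\delta_{\alpha_i}(x)\,dx .$$

**Theorem 5.** *We have*

$$\Big\|V(f)-\int\tilde f(x,\tilde m(x))\,dx-\sum_{k=1}^{k_0}\sum_{\boldsymbol\alpha\in\mathcal I_k}U_{\boldsymbol\alpha}\Big\|_2\lesssim h^{s(s-1)}.$$

**Proof.** By Minkowski's inequality, it suffices to bound the remainder at a fixed $x$, which we suppress.

Work first on $\mathcal E_x$. The pilot gradient vanishes, so $|\nabla f(\tilde m)|\lesssim\zeta h^{s-1}$. Strong concavity of $f$ on $B(m,h)$, and of $T_a$ on its ball, gives

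$$|m-\tilde m|+|u(a)|\lesssim\zeta h^{s-1}.$$

Taylor's theorem gives $|f(\tilde m+u)-T_a(u)|\lesssim|u|^s$. Use this at $u=m-\tilde m$ and at $u=u(a)$, the maximizers of the two functions. It follows that

$$|f(m)-\mathcal M(a)|\lesssim\zeta^sh^{s(s-1)}.$$

Now expand $\mathcal M(a)$ around $\tilde a$ to order $k_0$. The constant term is $\tilde f(\tilde m)$. By Lemma 3, the other terms are the integrands of the $U_{\boldsymbol\alpha}$. The remainder is $O((\zeta h^{s-\ell})^{k_0+1})$, and $(k_0+1)(s-\ell)\ge s(s-1)$.

Off $\mathcal E_x$, the total remainder is $O(\zeta^{k_0})$. Lemma 4 and Cauchy–Schwarz complete the proof. ∎

### 3.3 Towards Estimating the Terms of the Expansion

Put $b_j=2^{-j}h$ for $j\ge0$. Define the increments

$$\Delta^{(i)}_{\alpha,j}(x)=\begin{cases}\partial^\alpha\big(\hat f^{(i)}_{b_0}-\tilde f\big)(x,\tilde m(x)),&j=0,\\[2pt] \partial^\alpha\big(\hat f^{(i)}_{b_j}-\hat f^{(i)}_{b_{j-1}}\big)(x,\tilde m(x)),&j\ge1.\end{cases}$$

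For $\mathbf j\in\{0,1,\dots\}^k$, let

$$\Gamma(\mathbf j)=D\sum_ij_i-d\max_ij_i,\qquad\nu_{\mathbf j}^2=h^d\,2^{\Gamma(\mathbf j)}.$$

The number $\nu_{\mathbf j}$ will bound the relative noise of an integrated product at resolutions $\mathbf j$. Our estimator is

$$\hat V=\int\tilde f(x,\tilde m(x))\,dx+\sum_{k=1}^{k_0}\sum_{\boldsymbol\alpha\in\mathcal I_k}\hat U_{\boldsymbol\alpha},\qquad \hat U_{\boldsymbol\alpha}=\sum_{\mathbf j:\ \nu_{\mathbf j}\le1}\int c_{\boldsymbol\alpha}(x)\prod_{i=1}^k\Delta^{(i)}_{\alpha_i,j_i}(x)\,dx.\tag{3.1}$$

The last sum has $O((\log n)^k)$ terms.

**Lemma 6.** *Let $\boldsymbol\alpha\in\mathcal I_k$, $w_i=s-|\alpha_i|$ and $S_{\mathbf j}=\prod_ib_{j_i}^{w_i}$. Then*

$$\|\hat U_{\boldsymbol\alpha}-U_{\boldsymbol\alpha}\|_2\lesssim\sum_{\mathbf j}S_{\mathbf j}\min(1,\nu_{\mathbf j}).$$

**Proof.** Condition on batch $0$. Write $\Delta^{(i)}_{\alpha,j}=\bar\Delta_{\alpha,j}+\xi^{(i)}_{\alpha,j}$, where $\bar\Delta_{\alpha,j}$ is the conditional mean. By (2.2),

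$$\sum_{j\ge0}\bar\Delta_{\alpha,j}(x)=\delta_\alpha(x),\qquad|\bar\Delta_{\alpha,j}(x)|\lesssim\zeta(x)\,b_j^{s-|\alpha|}.\tag{3.2}$$

Hence $U_{\boldsymbol\alpha}$ is the absolutely convergent sum, over all $\mathbf j$, of $\int c_{\boldsymbol\alpha}\prod_i\bar\Delta_{\alpha_i,j_i}$. By Lemma 4, a term omitted from (3.1) has $L^2$ norm $O(S_{\mathbf j})$.

For the retained terms, consider the conditional covariance of $\xi^{(i)}_{\alpha,j}(x)$ and $\xi^{(i)}_{\alpha,j}(x')$. It is $1/n$ times the difference between a mixed second moment and a product of means. The product of means is $O(1)$ by (2.2). The mixed moment is $O(b_j^{-d-q-2|\alpha|})$, and it vanishes unless $|x-x'|_\infty\le2(2b_j)^{s/\beta}$. Since $nb_j^D=2^{-Dj}$, the absolute covariance is at most a constant times

$$b_j^{2(s-|\alpha|)}\,2^{Dj}\,\chi_j(x,x'),\qquad\chi_j(x,x')=\mathbf 1\{|x-x'|_\infty\le2(2b_j)^{s/\beta}\}+b_j^d.\tag{3.3}$$

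This bound is deterministic, with $\chi_j\le2$ and $\iint\chi_j\lesssim b_j^d$.

Expand the product in (3.1). For a nonempty $I\subset[k]$, consider the term with noise factors in $I$ and mean factors elsewhere. Distinct batches are independent, so their covariances multiply. Use (3.2) and (3.3), retain only the factor $\chi_{j_i}$ with the largest $j_i$, $i\in I$, and then average over batch $0$. The second moment of the integral is at most a constant times

$$S_{\mathbf j}^2\,h^d\,2^{D\sum_{i\in I}j_i-d\max_{i\in I}j_i}\le S_{\mathbf j}^2\nu_{\mathbf j}^2 .$$

The last inequality uses $D>d$. Summing the $L^2$ norms proves the lemma. ∎

No smoothness of $\tilde m$ or of $c_{\boldsymbol\alpha}$ was needed.

### 3.4 Towards the Convergence Rate

For $J\subset[k]$, write $w(J)=\sum_{i\in J}w_i$, and set

$$\gamma=\min_{\emptyset\ne J\subset[k]}\frac{w(J)}{D|J|-d}.$$

**Lemma 7.** *If $w_1,\dots,w_k\in(0,s]$, then*

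$$\sum_{\mathbf j}S_{\mathbf j}\min(1,\nu_{\mathbf j})\lesssim h^{w([k])+\gamma d}(\log n)^{k-1}.$$

*If $k=2$ and $w_1=w_2$, the logarithm can be omitted.*

**Proof.** Taking a singleton $J$ shows that $0<\gamma\le s/(2s+q)<\frac12$. For $1\le l\le\max_ij_i$, put $J_l=\{i:j_i\ge l\}$. Then

$$w\cdot\mathbf j=\sum_lw(J_l)\ge\gamma\sum_l(D|J_l|-d)=\gamma\,\Gamma(\mathbf j).$$

The summand in the lemma equals

$$h^{w([k])+\gamma d}\cdot2^{-(w\cdot\mathbf j-\gamma\Gamma(\mathbf j))}\cdot\min\big(\nu_{\mathbf j}^{-2\gamma},\nu_{\mathbf j}^{1-2\gamma}\big).$$

The middle factor is at most one. The last factor decays geometrically in $|\Gamma(\mathbf j)-d\log_2(1/h)|$. Increasing one coordinate of $\mathbf j$ increases $\Gamma$ by at least $D-d>1$. So there are $O((1+u)^{k-1})$ indices with $\Gamma(\mathbf j)\in[u,u+1)$, and the first claim follows.

If $k=2$ and $w_1=w_2$, then $\gamma=2w_1/(2D-d)$, and the middle factor is $2^{-\gamma d|j_1-j_2|/2}$. For fixed $j_1-j_2$, the last factor has a bounded sum. The sum over $j_1-j_2$ then converges. ∎

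The next lemma is the reason that (1.1) has only three terms.

**Lemma 8.** *If $k\ge3$, $\boldsymbol\alpha\in\mathcal I_k$ and $w_i=s-|\alpha_i|$, then $w([k])+\gamma d>D\rho$.*

**Proof.** Put $e=s-2>0$, $t=d/D\in(0,1)$, $u=k-2\ge1$ and $R=D\rho$. By (1.1),

$$R\le(e+1)(e+2),\qquad R(1-t/2)\le2(e+1).\tag{3.4}$$

The definition of $\mathcal I_k$ gives $w(J)\ge|J|(e+1)-u$ for every $J$. In particular, $w([k])\ge ke+2$. Let $B=R-ke-2$. It suffices to show that

$$B(|J|-t)<t\,w(J)\qquad\text{for all nonempty }J.$$

This is clear if $B\le0$, so suppose $B>0$. We prove

$$B(j-t)<t\big(j(e+1)-u\big),\qquad1\le j\le k.\tag{3.5}$$

Both sides are affine in $j$, so only the endpoints need checking.

*The case $j=1$.* Put $v=e+1-u$. The two bounds in (3.4) become

$$B\le ev,\qquad B\le\frac{2(e+1)t}{2-t}-ue .$$

The first forces $v>0$. Averaging them with weights $u/(e+1)$ and $v/(e+1)$ gives

$$B\le\frac{2tv}{2-t}<\frac{tv}{1-t},$$

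which is (3.5) for $j=1$.

*The case $j=k$.* We have $R<5e+2$. For $e<2$, this follows from the first bound in (3.4). For $e\ge2$, the second gives $R<4e+4\le5e+2$. Therefore

$$R\Big(1-\frac tk\Big)=\Big(1-\frac2k\Big)R+\frac2kR\Big(1-\frac t2\Big)<5e+2-\frac{6e}k\le ke+2 .$$

The last step uses $(k-2)(k-3)\ge0$. Rearranging gives $B(k-t)<t(ke+2)$, which is (3.5) for $j=k$. ∎

**Theorem 9.** *Let $s>2$. Under Assumption 1, the estimator (3.1) satisfies*

$$\sup_{f\in\mathcal F_\kappa}\|\hat V-V(f)\|_2\lesssim n^{-\rho}.$$

**Proof.** Theorem 5 contributes $n^{-s(s-1)/D}$. We bound the other errors by Lemmas 6 and 7.

For $k=1$, we have $w_1=s$ and $\gamma=s/(D-d)$. The error is of order at most $h^{sD/(D-d)}=n^{-s/(2s+q)}$.

For $k=2$, we have $w_1=w_2=s-1$. The error is of order at most $h^{4(s-1)D/(2D-d)}=n^{-4(s-1)/(2D-d)}$.

For $k\ge3$, the strict inequality in Lemma 8 absorbs the logarithms, and the error is $o(n^{-\rho})$. ∎

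## 4 Lower Bounds for Conditional Min-Entropy

In this section $L\ge2$ and $0<\kappa\le\kappa_0$, where $\kappa_0$ depends only on $d_0,q,\beta,s$. The scale $h$ is chosen afresh in each proof.

### 4.1 From Estimation to Testing

We use two mixture hypotheses (Tsybakov, 2009, Chapter 2) and observe a Poisson process with intensity $2np$. This process contains $n$ independent samples with probability tending to one.

Suppose that the laws of the process under two priors are within $\frac14$ in total variation. Suppose also that, with prior probability tending to one, $V(p)$ lies in two respective half-lines at distance $\Delta$. Thresholding an estimator gives a test, so the minimax risk is $\gtrsim\Delta$.

Place $N\asymp h^{-d}$ disjoint cubes $Q_j$ of side $h^{s/\beta}$ in $\mathcal X$. Let $\psi_j$ be copies of one nonzero smooth bump with values in $[0,1]$, rescaled to have support inside $Q_j$. Let $\omega$ be smooth and compactly supported, and let $|\theta_j|\le1$. Then

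$$h^s\sum_j\theta_j\psi_j(x)\,\omega(y/h)$$

has bounded Hölder norms of order $\beta$ in $x$ and of order $s$ in $y$. The same holds for sums of disjoint translates in $y$.

Let $p_0=p_0(y)$ be a density with values in $[\frac12,\frac32]$. For perturbations $\varphi,\varphi'$ with integral zero and absolute value at most $\frac14$, put

$$\langle\varphi,\varphi'\rangle=2n\int\varphi\varphi'/p_0 .$$

If $\Lambda_\varphi$ is the Poisson likelihood ratio of $p_0+\varphi$ to $p_0$, then

$$\mathbb E_{p_0}[\Lambda_\varphi\Lambda_{\varphi'}]=\exp\langle\varphi,\varphi'\rangle.\tag{4.1}$$

**Lemma 10.** *Let $\pi_0,\pi_1$ be laws of a perturbation on $Q_1\times\mathcal Y$. Under prior $i$, add to $p_0$ an independent translated draw from $\pi_i$ on each $Q_j\times\mathcal Y$. Let $\mathbf P_i$ be the resulting law of the process, and let $\pi=\pi_1-\pi_0$. Then*

$$\operatorname{TV}(\mathbf P_0,\mathbf P_1)^2\le N^2\iint\exp\langle\varphi,\varphi'\rangle\,d\pi\,d\pi .$$

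*If $\pi_0$ is the point mass at zero, then*

$$\chi^2(\mathbf P_1,\mathbf P_0)=\Big(\iint\exp\langle\varphi,\varphi'\rangle\,d\pi_1\,d\pi_1\Big)^N-1 .$$

**Proof.** Both laws are products over the sets $Q_j\times\mathcal Y$ and their complement. Total variation is subadditive over products. On one factor it is at most $\|\int\Lambda_\varphi\,d\pi\|_2$, which (4.1) evaluates. The second claim follows from (4.1) because $1+\chi^2$ is multiplicative. ∎

We also use two classical facts.

- **Moment matching.** Let $F$ be continuous on a compact interval, and let $E_T(F)$ be its uniform distance from the polynomials of degree at most $T$. There are two probability measures with equal first $T$ moments whose integrals of $F$ differ by $2E_T(F)$ (Lepski et al., 1999; Cai and Low, 2011).
- **Bernstein's theorem.** If $r>0$ is not an even integer, then $E_T(|\cdot|^r)\asymp T^{-r}$ on $[-1,1]$ (Bernstein, 1938).

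Fix a smooth $\omega_0$ supported in the unit ball, with $\int\omega_0=0$ and $\omega_0(0)=\max\omega_0=1$.

### 4.2 Towards the Lower Bound under Smoothness Alone

**Theorem 11.** *For every $s>0$, we have $\mathcal R_n(\mathcal F)\asymp(\log n/n)^{s/D}$.*

**Proof.** The upper bound is Theorem 2. For the lower bound, take $p_0=1$. Place $M\asymp h^{-q}$ disjoint balls of radius $h$ in $\mathcal Y$, with centres $y_l$. For a small constant $c$, the functions

$$p=1+ch^s\sum_{j,l}\theta_{jl}\,\psi_j(x)\,\omega_0\Big(\frac{y-y_l}h\Big),\qquad\theta_{jl}\in\{0,1\},$$

are densities in $\mathcal F$. The quantity $V(p)-1$ is a factor of order $h^s$ times the fraction of nonzero rows of $(\theta_{jl})$.

Fix an integer $T>4d/q$. Since $e^{-u}$ is not a polynomial, there are laws $\mu_0,\mu_1$ on $[0,1]$ with equal first $T$ moments and different integrals of $e^{-u}$. Under prior $i$, independently for each row, draw $u\sim\mu_i$ and then independent Bernoulli$(u/M)$ entries.

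A row is zero with probability $\int(1-u/M)^M\,d\mu_i$, which tends to $\int e^{-u}\,d\mu_i$. By Chebyshev's inequality, the priors separate $V$ by order $h^s$.

Let $\lambda\asymp nh^D$ be the inner product of one bump with itself, and put $\mu=\mu_1-\mu_0$. Lemma 10 and the matched moments give

$$\operatorname{TV}^2\le N^2\iint\Big(1+\frac{uu'(e^\lambda-1)}{M^2}\Big)^Md\mu\,d\mu\le N^2\sum_{k>T}\Big(\frac{e^\lambda}M\Big)^k .$$

Take $h=c'(\log n/n)^{1/D}$, with $c'$ small enough that $e^\lambda\le\sqrt M$. The right side is then $O(h^{qT/2-2d})=o(1)$. ∎

### 4.3 Towards the Lower Bounds under Nondegenerate Modes

We now tilt a concave peak linearly. Its maximum then changes by a Legendre transform, which we are free to prescribe.

Let $r=s$ if $s>2$, and $r=3$ if $s\le2$. Define

$$F(v)=\frac{v^2}2+|v|^r,\qquad G(y)=F^*(y_1)+\frac12\sum_{i\ge2}y_i^2,$$

where $F^*$ is the Legendre transform of $F$. Since $F''\ge1$, the inverse $(F^*)'=(F')^{-1}$ has the same local Hölder regularity as $F'$. Hence, on bounded sets, $G$ is strongly convex and Hölder of order $r$. Moreover,

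$$\max_y\{vy_1-G(y)\}=F(v),\quad\text{attained at }(F'(v),0,\dots,0).\tag{4.2}$$

Fix a smooth odd function $\omega$, supported in the unit ball, with $\omega(u)=u_1$ for $|u|\le\frac12$.

**Lemma 12.** *There are constants $A,v_0>0$ with the following property. For all small $h$, there is a density $p_0(y)$ with values in $[\frac12,\frac32]$ such that every*

$$p_\theta(x,y)=p_0(y)+Av_0h^s\sum_j\theta_j\psi_j(x)\,\omega(y/h),\qquad\theta\in[-1,1]^N,$$

*is a density in $\mathcal F_\kappa$, and*

$$V(p_\theta)=V(p_0)+\frac1N\sum_j\big(A_2\theta_j^2+A_r|\theta_j|^r\big).\tag{4.3}$$

*If $s>2$, then $A_2\asymp h^{2(s-1)}$ and $A_r\asymp h^{s(s-1)}$. If $s\le2$, then $A_2\asymp A_r\asymp h^s$.*

**Proof.** The perturbations integrate to zero because $\omega$ is odd. Below, $C_0$ is a normalizing constant, and $A$ is small enough to ensure the bounds on values and Hölder norms.

*The case $s>2$.* Take $p_0=C_0-AG$. The perturbation has $y$-Hessian $O(h^{s-2})$, so $p_\theta(x,\cdot)$ is uniformly strongly concave. For $x\in Q_j$ and $|y|\le h/2$,

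$$p_\theta(x,y)=C_0+A\big(vy_1-G(y)\big),\qquad v=v_0h^{s-1}\theta_j\psi_j(x).$$

The maximizer in (4.2) has norm $O(h^{s-1})=o(h)$, so it lies in this region. By concavity it is the global maximizer, and (2.1) holds. The maximum is $C_0+AF(v)$. Integrating over $x$ gives (4.3).

*The case $s\le2$.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $|u|\le1$ and zero on $|u|\ge2$. Put

$$\bar G=\chi G+(1-\chi)|\cdot|^s,\qquad p_0(y)=C_0-Ah^s\bar G(y/h).$$

The function $\bar G-|\cdot|^s$ is compactly supported and Hölder of order $s$. So the Hölder norm of $p_0$ is bounded uniformly in $h$.

For $|v|\le v_0$ with $v_0$ small, $v\omega-\bar G$ is uniformly strongly concave on the unit ball. By (4.2), its maximum there is $F(v)\ge0$, attained at a point $u_v$ with $|u_v|<\frac12$. Outside the unit ball it is at most $-c|u|^s$. Hence

$$F(v)-\big(v\omega(u)-\bar G(u)\big)\gtrsim\min\big(|u-u_v|^2,|u-u_v|^s\big).$$

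Multiply by $Ah^s$ and put $u=y/h$. Since $s\le2$ and $\mathcal Y$ is bounded, this gives (2.1). The maximum at $x\in Q_j$ is $C_0+Ah^sF(v_0\theta_j\psi_j(x))$, which gives (4.3). ∎

For $s>2$, define

$$d_1=\frac{2(s-2)(2s+q)}s,\qquad d_2=\frac{2(s-2)(2s+q)}{4-s},$$

with $d_2=\infty$ if $s\ge4$. The first term of (1.1) is the minimum for $d\le d_1$, the second for $d_1\le d\le d_2$, and the third for $d\ge d_2$.

**Theorem 13.** *We have*

$$\mathcal R_n(\mathcal F_\kappa)\gtrsim\begin{cases}n^{-\rho},&s>2,\ d\le d_2,\\ n^{-\rho}(\log n)^{-s},&s>2,\ d>d_2,\\ n^{-s/D}(\log n)^{-3},&s\le2.\end{cases}$$

**Proof.** *Step 1: the first exponent.* Let $s>2$. Compare $p_0$ from Lemma 12 with $p_0+ch^s\omega_0(y/h)$, for a small $c$. Both are strongly concave in $y$, with modes in $|y|\le h$, so both lie in $\mathcal F_\kappa$. Their values of $V$ differ by $ch^s$.

By (4.1), their $\chi^2$-divergence is $\exp(O(nh^{2s+q}))-1$. Taking $h$ to be a small multiple of $n^{-1/(2s+q)}$ gives the lower bound $n^{-s/(2s+q)}$.

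*Step 2: the second exponent.* Let $s>2$. In Lemma 12, one bump with $\theta_j=1$ has inner product $\lambda\asymp nh^D$ with itself. Compare $\theta=0$ with independent uniform signs. Lemma 10 gives

$$\chi^2=(\cosh\lambda)^N-1\le\exp(N\lambda^2/2)-1,\qquad N\lambda^2\asymp n^2h^{2D-d}.$$

Take $h$ to be a small multiple of $n^{-2/(2D-d)}$. By (4.3), the separation is at least $A_2\asymp n^{-4(s-1)/(2D-d)}$. Steps 1 and 2 prove the first case.

*Step 3: the remaining cases.* Now $2<r<4$. Take $h=cn^{-1/D}$ with $c$ small enough that $\lambda\le1$, and let $T=\lceil\log n\rceil$. Choose $\mu_0,\mu_1$ on $[-1,1]$ with equal first $T$ moments and with integrals of $|\theta|^r$ differing by order $T^{-r}$. Under prior $i$, draw the $\theta_j$ independently from $\mu_i$.

Expanding $\exp(\lambda\theta\theta')$ in Lemma 10 gives

$$\operatorname{TV}^2\le4N^2\sum_{k>T}\frac1{k!}=o(1).$$

The quadratic terms in (4.3) have equal means under the two priors. So the means of $V$ differ by order $A_rT^{-r}$, which is the claimed bound. The standard deviation of $V$ under either prior is $O((A_2+A_r)h^{d/2})$. It remains to check that this is $o(A_rT^{-r})$.

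For $s\le2$, this follows from $A_2\asymp A_r$. For $s>2$, it suffices that $d>2(s-1)(s-2)$. This holds because $d>d_2>(s-2)(2s+q)$. ∎

### 4.4 Towards the Limits of Learned Attacks

**Theorem 14.** *Let $s>2$. Every attack $\hat g$ learned from $n$ samples satisfies*

$$\sup_{\text{densities }p\in\mathcal F_\kappa}\mathbb E\big[V(p)-\operatorname{Val}(\hat g)\big]\gtrsim n^{-2(s-1)/D}.$$

**Proof.** Use Lemma 12 with independent uniform signs and $h=cn^{-1/D}$. Flipping one sign changes the law of the sample by $O(nh^D)$ in Kullback–Leibler divergence. For small $c$, every estimator of that sign therefore errs with probability at least $\frac14$.

For $x\in Q_j$, the first coordinate of the mode is $\theta_jF'(v_0h^{s-1}\psi_j(x))$, and $|F'(v)|\ge|v|$. Hence

$$\mathbb E|\hat g(x)-m(x)|^2\gtrsim h^{2(s-1)}\psi_j(x)^2 .$$

Integrate over $x$ and apply (2.1). ∎

## 5 A Policy Value Interpretation of the Results

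### 5.1 Optimal Values with Continuous Actions

Let $X$ be a context with density $p_X$, and let the action $Y$ be drawn from a known logging density $\pi(y|x)$. Let a bounded reward have conditional mean $\mu(x,y)$. The optimal policy value is $\mathbb E\max_y\mu(X,y)$.

For finitely many actions, its estimation is studied by Luedtke and van der Laan (2016) and Kong et al. (2020). For continuous actions, Chen et al. (2016) and Kallus and Zhou (2018) learn policies by smoothing in the action.

Suppose that $p_X$ is bounded and that $\pi$ is bounded above and away from zero. Let $W$ be the reward divided by $\pi(Y|X)$. Then Assumption 1 holds with $f=p_X\mu$, and $V(f)$ is the optimal policy value. Theorems 2 and 9 apply whenever $f$ lies in the corresponding class.

The lower bounds transfer as well, after halving $\kappa_0$. Take uniform contexts and actions, and Bernoulli rewards with mean $p/2$, where $p$ is a density from Section 4. For the marked Poisson process, (4.1) holds with

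$$\langle\varphi,\varphi'\rangle=2n\int\frac{\varphi\varphi'}{p_0(2-p_0)}.$$

This inner product has the same order, orthogonality and translation properties as before, so the proofs are unchanged.

### 5.2 A General Picture

The table compares exponents on $\mathcal F_\kappa$ for $s=\beta=3$ and $q=1$. In this case $d_1=14/3$ and $d_2=14$.

| Dimension $d$ | 4 | 10 | 20 |
|---|---|---|---|
| Plug-in guarantee (Theorem 2) | $3/11$ | $3/17$ | $1/9$ |
| Limit for any learned attack (Theorem 14) | $4/11$ | $4/17$ | $4/27$ |
| Minimax exponent (Theorems 9 and 13) | $3/7$ | $1/3$ | $2/9$ |

Each regime has its own source of difficulty. For $d\le d_1$, it is measuring the height of the peak, and the rate is the same as with no observation at all. For $d_1<d\le d_2$, it is measuring the total effect of many small displacements of the mode, none of which can be detected individually. For $d>d_2$, which requires $s<4$, it is the limited smoothness of the maximum as a function of those displacements.

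As $d\to\infty$, the ratio of $\rho$ to the exponent in Theorem 14 tends to $\min(s,4)/2$. An audit that reports the value of a trained attack can therefore understate vulnerability by much more than the unavoidable statistical error, even if the attack is evaluated exactly.

## 6 Conclusions

We have determined the minimax exponent for the conditional min-entropy of a continuous secret, and for the optimal value with continuous actions. The result covers every smoothness and dimension, with and without nondegenerate modes.

The bounds are sharp up to constants on $\mathcal F$, and on $\mathcal F_\kappa$ when $s>2$ and $d\le d_2$. In the other cases a logarithmic gap remains, which we have not closed. The estimator also uses the parameters of the class, and adaptation to them is left open.
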